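\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\numberwithin{table}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PB}{\mathbb{P}}
\newcommand{\gT}{\mathcal{T}}
\newcommand{\gP}{\mathcal{P}}
\newcommand{\gK}{\mathcal{K}}
\newcommand{\gV}{\mathcal{V}}
\newcommand{\gH}{\mathcal{H}}
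\newcommand{\tO}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}

\title{The Price of Peeking in Stochastic Approximation:\\
Optimal Almost-Sure Remainders over All Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-3em}

\begin{abstract}
Time-uniform inference for stochastic approximation (SA) rests on an almost-sure approximation of the estimation error by an average of i.i.d.\ vectors. For averaged iterates, Xie, Jin, Liang and Zhang obtained the remainders $t^{-3/4}$ in linear problems and $t^{-2/3}$ in nonlinear problems. We determine, up to logarithms, the smallest remainder achievable by any algorithm that evaluates each sample once, for every degree of smoothness and every polynomial frequency of looks at the estimate. Under continuous monitoring the two rates improve to $t^{-5/6}$ and $t^{-3/4}$, and no further. With $t^\beta$ scheduled looks up to time $t$, the optimal rates are $t^{-\max\{5/6,\,1-\beta/2\}}$ and $t^{-\max\{3/4,\,1-\beta\}}$. Peeking therefore has a polynomial price in the remainder, which stops growing at $t^{1/3}$ and $t^{1/4}$ looks. We also solve the problem for plain averages of bounded iterates, where the original two rates turn out to be optimal over all update rules.
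\end{abstract}

\section{Introduction}

An experimenter who inspects an estimate repeatedly needs guarantees that hold at all inspections. To first order these are cheap: a confidence sequence for a mean need only be wider than a fixed-time interval by a factor of order $\sqrt{\log\log t}$ \citep{darling1967,howard2021}. Such guarantees carry over to any estimator that is almost surely close to a sample mean \citep{waudby2024}.

\citet{xie2024} carried out this program for stochastic approximation (SA), where the root $x^*$ of $g(x)=\E\,G(x,\xi)$ is sought from one evaluation of $G$ per sample. Their analysis passes through the representation
\begin{equation}\label{eq:rep}
 \widehat x_t-x^*=\frac1t\sum_{j=1}^tH^{-1}\eps_j+\frac{R_t}{t},
 \qquad \eps_j:=-G(x^*,\xi_j),
\end{equation}
where $H$ is the Jacobian of $g$ at $x^*$ and $\widehat x_t$ is the averaged iterate. They optimize their bound on $R_t/t$ over step sizes $\eta_0t^{-a}$ (their Corollaries 3.2 and 3.3). With all noise moments finite, the result is $t^{-3/4}$ for linear $g$, and $t^{-(1+\lambda)/(2+\lambda)}$ when $g$ is linear up to $O(\|x-x^*\|^{1+\lambda})$. For $\lambda=1$ the latter is $t^{-2/3}$.

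These are upper bounds for one family of algorithms. We ask how small $R_t$ can be made by \emph{any} algorithm with the same access to the data, and how the answer depends on how often the experimenter looks.

\subsection{Our Contributions}

\begin{enumerate}[(i)]
\item We prove lower bounds on $R_t$ for all adaptive and randomized algorithms, as a function of the smoothness of $g$ and the frequency of looks (Theorem~\ref{thm:main}). They hold almost surely on a fixed scalar problem with Gaussian noise.
\item We construct online algorithms that match these bounds up to logarithms in every dimension, using four moments of the noise (Section~\ref{sec:algo}). They improve all the exponents quoted above.
\item We find the optimal remainder when the estimate must be the plain average of bounded iterates (Theorem~\ref{thm:avg}). The rates $t^{-3/4}$ and $t^{-2/3}$ then cannot be improved by any step-size rule, momentum or preconditioner. The rate for $\lambda<1$ can.
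\end{enumerate}

\subsection{Related Work}

\paragraph{Higher-order behavior of averaged iterates.}
Averaging is efficient to first order \citep{polyak1992}, and \citet{gadat2023} bound the second-order term of its risk. Recent papers prove lower bounds on its Gaussian approximation in convex distance \citep{belomestny2026,butyrin2026}, in Wasserstein distance \citep{zhang2026}, and in Prokhorov distance on paths \citep{li2026}. All of these concern the usual recursion with polynomial step sizes. \citet{li2026} use the fact that the partial sums of this recursion are smoother than Brownian motion. We show that every accurate algorithm is forced into a similar smoothness. The cost of following a Brownian path by a smooth one was studied by \citet{lifshits2015}, and Lemma~\ref{lem:track} is an elementary estimate of that kind.

\paragraph{Information about the Jacobian.}
Queries near the root say little about the slope of $g$ \citep{lai1979,raginsky2011}. \citet{belomestny2026}, adapting a construction of Ni and Huo, turn this into a lower bound for covariance estimation from a fixed SGD trajectory. In our setting the algorithm may acquire as much information as it likes, and the task is to show that doing so damages \eqref{eq:rep}.

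\paragraph{Modified recursions.}
Our algorithms combine known devices. Finite-difference slope estimates go back to \citet{venter1967}, and higher-order differences to \citet{fabian1967}. Feeding back the sum of past responses is the idea of dual averaging \citep{nesterov2009}. \citet{suvorikova2026} observe that, for quadratics with additive noise, the empirical minimizer is one Newton step from the average query. The single-pass methods of \citet{frostig2015} and \citet{li2022} evaluate a sample at two points and lie outside our model.

\section{Problem Setup}

Let $\xi_1,\xi_2,\dots$ be i.i.d., and let $g(x)=\E\,G(x,\xi)$ map $\R^d$ to $\R^d$ with $g(x^*)=0$. At time $t$ an \emph{algorithm} chooses a query $x_t$, observes the response
\[
 Y_t=G(x_t,\xi_t),
\]
and reports an estimate $\widehat x_t$. Queries and estimates are arbitrary measurable functions of the responses seen so far and an independent random seed. We call it an \emph{averaging algorithm} if $\widehat x_t=t^{-1}\sum_{j\le t}x_j$ and $\sup_t\|x_t\|<\infty$ almost surely on each problem considered. With $W_t=\sum_{j\le t}\eps_j$, the remainder in \eqref{eq:rep} is
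\[
 R_t=t(\widehat x_t-x^*)-H^{-1}W_t .
\]

\begin{assumption}[Lyapunov function]\label{ass:lyap}
There are $\mu>0$ and a function $V\colon\R^d\to\R$ with Lipschitz gradient and $V(0)=0$ such that $V(w)\ge\mu\|w\|^2$ and $\nabla V(w)^\top g(x^*+w)\ge\mu V(w)$ for all $w$.
\end{assumption}

\begin{assumption}[Smoothness of order $s\in(1,\infty{]}$]\label{ass:smooth}
For $s<\infty$, let $q$ be the largest integer strictly below $s$. There is a polynomial map $p$ of degree at most $q$ with $\|g(x)-p(x)\|=O(\|x-x^*\|^s)$ as $x\to x^*$. The value $s=\infty$ denotes the \emph{linear} case, in which $g=p$ is affine, $q=1$ and $1/s=0$. In both cases the eigenvalues of $H=\nabla p(x^*)$ have positive real parts.
\end{assumption}

\begin{assumption}[Noise]\label{ass:noise}
We have $\E\|G(x^*,\xi)\|^4<\infty$, and $\E\|G(x,\xi)-G(y,\xi)\|^2\le L^2\|x-y\|^2$ for some $L$ and all $x,y$.
\end{assumption}

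Let $\gP_s$ be the class of problems satisfying these assumptions. Since $g$ is Lipschitz and $q<s$, the bound on $g-p$ holds on all of $\R^d$.

\begin{remark}
For $s=1+\lambda\le2$, Assumption~\ref{ass:smooth} is the local linearity condition of \citet{xie2024}. They state the Lyapunov inequalities near $x^*$ but use them globally in their mean-square bound, and we adopt the global form. Their recursion is an averaging algorithm, up to a shift of index that changes $R_t$ by $O(1)$.
\end{remark}

A \emph{look} is a time at which the estimate is used. For $0<\beta\le1$, the schedule $\gT_\beta=\{\lceil j^{1/\beta}\rceil:j\ge1\}$ has $\lfloor t^\beta\rfloor$ looks up to time $t$, and $\gT_1=\N$ is continuous monitoring. We write $X_t=\tO(t^b)$ if $\|X_t\|=O(t^b\log^Ct)$ almost surely for some constant $C$. Throughout, $\nu=\min\{s,2\}$.

\section{Optimal Almost-Sure Approximation}

Define
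\begin{equation}\label{eq:rho}
 \rho(s,\beta)=
 \begin{cases}
 \min\Big\{\dfrac1{2s},\ 1-\dfrac{s(1-\beta)}2\Big\}, & 1<s\le2,\\[2ex]
 \min\Big\{\dfrac1{6-4/s},\ \dfrac{\beta}{2-2/s}\Big\}, & 2\le s\le\infty.
 \end{cases}
\end{equation}

\begin{theorem}[All algorithms]\label{thm:main}
Let $d\ge1$, $1<s\le\infty$, $0<\beta\le1$ and $\rho=\rho(s,\beta)$.
\begin{enumerate}[(i)]
\item For every algorithm there are a problem in $\gP_s$ and deterministic times $t_1<t_2<\cdots$ in $\gT_\beta$ such that
\[
 \limsup_{k\to\infty}\,t_k^{-\rho}\|R_{t_k}\|>0\quad\text{a.s.}
\]
The times can be required to grow faster than any given sequence.
\item Let $\gT\subset\N$ be deterministic with $|\gT\cap[1,t]|=O(t^\beta)$. There is an algorithm, depending only on $d,s,\beta,\gT$, for which $R_t=\tO(t^\rho)$ along $\gT$ on every problem in $\gP_s$.
\end{enumerate}
\end{theorem}

For averages under continuous monitoring, the exponent is
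\[
 \bar\rho(s)=
 \begin{cases}
 \max\{1/(2s),\ 1/3\}, & 1<s\le2,\\
 1/(4-2/s), & 2\le s\le\infty.
 \end{cases}
\]

\begin{theorem}[Averaging algorithms]\label{thm:avg}
Let $d\ge1$ and $1<s\le\infty$.
\begin{enumerate}[(i)]
\item For every averaging algorithm there is a problem in $\gP_s$ on which $\limsup_t t^{-\bar\rho(s)}\|R_t\|>0$ almost surely.
\item Some averaging algorithm, depending only on $d$ and $s$, has $R_t=\tO(t^{\bar\rho(s)})$ on every problem in $\gP_s$.
\end{enumerate}
\end{theorem}

The lower bounds are proved in Appendix~\ref{app:lower} and the upper bounds in Appendix~\ref{app:upper}. Both use the following description of \eqref{eq:rho}. Put
\[
 a_s=\frac{2s-1}{s^2}\quad(s\le2),\qquad
 a_s=\frac{2-1/s}{3-2/s}\quad(s\ge2),\qquad
 a=\max\{a_s,1-\beta\}.
\]
Then $2/3\le a<1$, and substitution shows that $\rho=\rho(s,\beta)$ lies in $(0,1/2)$ and satisfies
\begin{equation}\label{eq:relations}
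 \rho\,(2-\nu/s)=1-a\nu/2,\qquad \rho\,(2-1/s)\le a/2 .
\end{equation}
The inequality is an equality when $a=a_s$.

\subsection{Proof Idea of Theorem \ref{thm:main}}

Take $d=1$ and $x^*=0$. Suppose that an algorithm keeps its remainder well below $r$ at the looks near time $T$, and put $h=r^{-1/s}$.

First, the algorithm must separate the noise from the signal in its responses. An even perturbation of $g$ of width $h$ and height $h^s$ accumulates over the queries. It can be estimated, but only by making more of the queries that it affects. We deduce that the queries, truncated at $\pm h$, satisfy $\sum_j|x_j|^\nu\ll r^{2-\nu/s}$.

Second, such queries cannot detect a change of size $h^{s-1}$ in the slope of $g$ on $[-h,h]$. For fixed responses, this change moves the target $W_t/H$ by about $h^{s-1}|W_t-H\sum_{j\le t}x_j|$, again with truncated queries. So $H\sum_{j\le t}x_j$ must be much closer than $r^{2-1/s}$ to the random walk $W_t$ at the looks.

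Third, following a random walk takes effort. Consider windows whose length $T^a$ is at least the gap between looks and at least $(r^{2-1/s})^2$. The walk moves by about $T^{a/2}$ in each window, so the queries must have average size $T^{-a/2}$. Hence $\sum_j|x_j|^\nu\gtrsim T^{1-a\nu/2}$. Comparing this with the first step, for $r=T^\rho$, gives \eqref{eq:relations}.

In linear problems, multiplicative noise takes the place of the even perturbation.

\subsection{Rate Analysis}

\begin{table}[ht]
\centering
\caption{Exponents $b$ in the remainder $R_t/t=\tO(t^{-b})$. The second column assumes all moments. The last three columns are optimal.}
\label{tab:rates}
\smallskip
\begin{tabular}{lcccc}
\toprule
 & \multicolumn{3}{c}{Continuous monitoring} & $t^\beta$ scheduled looks\\
\cmidrule(lr){2-4}\cmidrule(lr){5-5}
Class & \citet{xie2024} & Best average & Best algorithm & Best algorithm\\
\midrule
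$s=3/2$ & $3/5$ & $2/3$ & $2/3$ & $\max\{2/3,\ 3(1-\beta)/4\}$\\
$s=2$ & $2/3$ & $2/3$ & $3/4$ & $\max\{3/4,\ 1-\beta\}$\\
$s=3$ & $2/3$ & $7/10$ & $11/14$ & $\max\{11/14,\ 1-3\beta/4\}$\\
linear & $3/4$ & $3/4$ & $5/6$ & $\max\{5/6,\ 1-\beta/2\}$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:rates} lists some values. With $K=t^\beta$ scheduled looks, $R_t$ has order $\min\{K,t^{1/4}\}$ for $s=2$ and $\min\{\sqrt K,t^{1/6}\}$ for linear problems. In general the price stops growing at $t^{1-a_s}$ looks. At the other extreme, geometrically spaced looks allow $R_t/t=O(t^{-1+\delta})$ for any $\delta>0$ when $s\ge2$.

The gain from rare looks requires that the algorithm know the schedule. Theorem~\ref{thm:main}(i) with $\beta=1$ shows that arbitrarily rare looks, if unannounced, can cost as much as continuous monitoring.

\begin{remark}[Distance to the full-sample estimator]
In the scalar problems of Appendix~\ref{app:hard}, the root of $\sum_{j\le t}G(x,\xi_j)=0$ is $g^{-1}(W_t/t)$ or $W_t/(Ht+\sum_{j\le t}A_j)$. It satisfies \eqref{eq:rep} with $R_t=\tO(t^{1-\nu/2})=o(t^\rho)$. Our lower bounds therefore also apply to the distance between $\widehat x_t$ and this offline estimator.
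\end{remark}

\subsection{Gaussian Approximation}

Partial sums of centered i.i.d.\ vectors with a finite moment of order $r\ge4$ can be coupled to Gaussian partial sums of the same covariance with error $o(t^{1/r})$ almost surely \citep{kmt1976,einmahl1989}. Applying this to $W_t$ gives the form of approximation used for confidence sequences.

\begin{corollary}
In Theorem~\ref{thm:main}(ii), suppose also that $\E\|\eps_1\|^{1/\rho}<\infty$. On an enlarged probability space there are i.i.d.\ centered Gaussian vectors $\Gamma_j$, with the covariance of $H^{-1}\eps_1$, such that $\widehat x_t-x^*=t^{-1}\sum_{j\le t}\Gamma_j+\tO(t^{\rho-1})$ along $\gT$.
\end{corollary}

\section{Construction of Optimal Algorithms}\label{sec:algo}

Each algorithm runs a \emph{main routine} with queries $z_1,z_2,\dots$ and responses $y_1,y_2,\dots$, and interrupts it at deterministic times for auxiliary queries. Every query consumes one sample and one unit of time. The main routine uses only its own responses. Let $n(t)$ be the number of main queries up to time $t$, and write
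\[
 \Delta_i=z_i-x^*,\qquad Z_n=\sum_{i\le n}y_i .
\]

\subsection{A Corrected Average}\label{sec:correct}

Fix $\rho\in(0,1/2)$, and let $\gV=\{v\in\{0,1,\dots\}^d:v_1+\dots+v_d\le q\}$. Interpolation on $\gV$ by polynomials of degree at most $q$ is uniquely solvable. Put
\[
 n_j=\lceil j^{1/(2\rho)}\rceil,\qquad h_j=j^{-1/(2s)}.
\]
After main query $n_j$ we insert the $j$-th \emph{probe block}, consisting of the queries $z_{n_j}+h_jv$ for $v\in\gV$. Let $\widehat p_j$ be the polynomial map of degree at most $q$ that interpolates their responses.

At time $t$, let $n=n(t)$ and $\bar z=n^{-1}\sum_{i\le n}z_i$. Let $\widehat p$ be the mean of the $\widehat p_j$ over the completed blocks, and put $\widehat H=\nabla\widehat p(\bar z)$. We report
\begin{equation}\label{eq:estimator}
 \widehat x_t=\bar z-\widehat H^{-1}\,\frac1n\sum_{i\le n}\big\{y_i-\widehat p(z_i)+\widehat p(\bar z)\big\},
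\end{equation}
or $\bar z$ if this is undefined. This is a Newton step from $\bar z$. The two $\widehat p$ terms correct for curvature, and they cancel in the sum when $q=1$. The estimate can be computed online from $Z_n$, the coefficients of $\widehat p$, and the sums of the monomials in $z_i$ of degree at most $q$.

\begin{proposition}\label{prop:correct}
Consider a problem in $\gP_s$, and let $\rho(2-1/s)\le1/2$. Suppose that
\begin{enumerate}[label=\textup{(C\arabic*)}]
\item $\sum_{i\le n}\|\Delta_i\|^\nu=\tO(n^{\rho(2-\nu/s)})$;
\item $\Delta_n=\tO(n^{-\rho/s})$;
\item $Z_{n(t)}=\tO(t^{\rho(2-1/s)})$ along $\gT$.
\end{enumerate}
Then \eqref{eq:estimator} has $R_t=\tO(t^\rho)$ along $\gT$. This remains true if each probe block is followed by one further query whose response is ignored.
\end{proposition}

\subsection{Frequent Looks}\label{sec:frequent}

Let $\rho=\rho(s,\beta)$. If $\beta\ge1-a_s$, the main routine is ordinary SA with $a=a_s$. That is, $z_n=c_n$, where $c_1=0$ and
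\begin{equation}\label{eq:sa}
 c_{n+1}=c_n-n^{-a}G(c_n,\xi_n'),
\end{equation}
and $\xi_n'$ is the sample assigned to the query $c_n$. For linear problems this means step sizes $n^{-2/3}$ and about $t^{1/3}$ probes. For $s=2$ it means step sizes $n^{-3/4}$ and about $t^{1/2}$ probes.

\subsection{Rare Looks}\label{sec:rare}

If $\beta<1-a_s$, then $a=1-\beta$, and $Z_n$ would be too large under \eqref{eq:sa} alone. We add a feedback that pushes it toward zero shortly before each look. The main routine works in rounds of two queries. Put
\[
 \gK=\{\lceil n(t)/2\rceil:t\in\gT\}\cup\gT_\beta,\qquad
 \frac1{\gamma_k}=k^{2\rho}+\frac{\dist(k,\gK)}{\log(k+2)} .
\]
In round $k$ we query
\begin{equation}\label{eq:feedback}
 z_{2k-1}=c_k,\qquad z_{2k}=c_k-\gamma_kZ_{2k-2},
\end{equation}
and update $c_k$ by \eqref{eq:sa}, using the first of the two responses.

\subsection{Plain Averages}\label{sec:steer}

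Let $\rho=\bar\rho(s)$. For linear problems we average \eqref{eq:sa} with $a=1/2$, as \citet{xie2024} do.

For $s<\infty$, the main routine is \eqref{eq:sa} with $a=a_s$ if $s\le2$, and with $a=2\rho$ if $s>2$. We compute $\widehat x_t$ from \eqref{eq:estimator} internally, together with the discrepancy $e_t=\sum_{j\le t}x_j-t\widehat x_t$, where $e_0=0$. After the $j$-th probe block we insert the \emph{steering query}
\begin{equation}\label{eq:steer}
 x_t=z_{n_j}-h_j\sum_{v\in\gV}v-\clip(e_{t-1}),
\end{equation}
where $\clip$ projects each coordinate onto $[-1,1]$. Its response is ignored. The reported estimate is the plain average of all queries.

\section{Concluding Remarks}

We have found the optimal exponent in \eqref{eq:rep} for every smoothness level and every polynomial frequency of looks. Since $\rho<1/2$ throughout, the price of peeking identified here is of second order, and it does not conflict with the asymptotic validity of confidence sequences.

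Our lower bounds concern the representation \eqref{eq:rep} by the actual noise. They do not address arbitrary couplings with Gaussian sums, or algorithms that observe sample Jacobians. We leave open the exact logarithmic factors and the possibility of adapting to an unknown $s$.

\begin{thebibliography}{99}
\small
\bibitem[Belomestny et~al.(2026)]{belomestny2026}
Belomestny, D., Naumov, A., and Samsonov, S. (2026). Lower bounds on inference complexity for Polyak--Ruppert averaged stochastic gradient descent. arXiv:2611.01155.
\bibitem[Butyrin et~al.(2026)]{butyrin2026}
Butyrin, B., Moulines, E., Naumov, A., and Samsonov, S. (2026). Sharp Gaussian approximation for Polyak--Ruppert averaged linear stochastic approximation. arXiv:2611.15442.
\bibitem[Darling and Robbins(1967)]{darling1967}
Darling, D.~A. and Robbins, H. (1967). Confidence sequences for mean, variance, and median. \emph{Proc. Natl. Acad. Sci. USA}, 58:66--68.
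\bibitem[Einmahl(1989)]{einmahl1989}
Einmahl, U. (1989). Extensions of results of Koml\'os, Major, and Tusn\'ady to the multivariate case. \emph{J. Multivariate Anal.}, 28:20--68.
\bibitem[Fabian(1967)]{fabian1967}
Fabian, V. (1967). Stochastic approximation of minima with improved asymptotic speed. \emph{Ann. Math. Statist.}, 38:191--200.
\bibitem[Frostig et~al.(2015)]{frostig2015}
Frostig, R., Ge, R., Kakade, S.~M., and Sidford, A. (2015). Competing with the empirical risk minimizer in a single pass. In \emph{Conference on Learning Theory}.
\bibitem[Gadat and Panloup(2023)]{gadat2023}
Gadat, S. and Panloup, F. (2023). Optimal non-asymptotic analysis of the Ruppert--Polyak averaging stochastic algorithm. \emph{Stochastic Process. Appl.}, 156:312--348.
\bibitem[Hall and Heyde(1980)]{hall1980}
Hall, P. and Heyde, C.~C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.
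\bibitem[Howard et~al.(2021)]{howard2021}
Howard, S.~R., Ramdas, A., McAuliffe, J., and Sekhon, J. (2021). Time-uniform, nonparametric, nonasymptotic confidence sequences. \emph{Ann. Statist.}, 49:1055--1080.
\bibitem[Koml\'os et~al.(1976)]{kmt1976}
Koml\'os, J., Major, P., and Tusn\'ady, G. (1976). An approximation of partial sums of independent RV's, and the sample DF. II. \emph{Z. Wahrsch. Verw. Gebiete}, 34:33--58.
\bibitem[Lai and Robbins(1979)]{lai1979}
Lai, T.~L. and Robbins, H. (1979). Adaptive design and stochastic approximation. \emph{Ann. Statist.}, 7:1196--1221.
\bibitem[Li et~al.(2022)]{li2022}
Li, C.~J., Mou, W., Wainwright, M.~J., and Jordan, M.~I. (2022). ROOT-SGD: Sharp nonasymptotics and asymptotic efficiency in a single algorithm. In \emph{Conference on Learning Theory}.
\bibitem[Li et~al.(2026)]{li2026}
Li, X., Liang, J., and Zhang, Z. (2026). Weak convergence rates for partial-sum processes of nonlinear stochastic approximation. arXiv:2609.40338.
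\bibitem[Lifshits and Setterqvist(2015)]{lifshits2015}
Lifshits, M. and Setterqvist, E. (2015). Energy of taut strings accompanying Wiener process. \emph{Stochastic Process. Appl.}, 125:401--427.
\bibitem[Nesterov(2009)]{nesterov2009}
Nesterov, Y. (2009). Primal-dual subgradient methods for convex problems. \emph{Math. Program.}, 120:221--259.
\bibitem[Pelletier(1998)]{pelletier1998}
Pelletier, M. (1998). On the almost sure asymptotic behaviour of stochastic algorithms. \emph{Stochastic Process. Appl.}, 78:217--244.
\bibitem[Polyak and Juditsky(1992)]{polyak1992}
Polyak, B.~T. and Juditsky, A.~B. (1992). Acceleration of stochastic approximation by averaging. \emph{SIAM J. Control Optim.}, 30:838--855.
\bibitem[Raginsky and Rakhlin(2011)]{raginsky2011}
Raginsky, M. and Rakhlin, A. (2011). Information-based complexity, feedback and dynamics in convex programming. \emph{IEEE Trans. Inform. Theory}, 57:7036--7056.
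\bibitem[Suvorikova et~al.(2026)]{suvorikova2026}
Suvorikova, A., Dvinskikh, D., Dorn, Y., and Gasnikov, A. (2026). When momentum helps Polyak--Ruppert averaging. arXiv:2610.27990.
\bibitem[Venter(1967)]{venter1967}
Venter, J.~H. (1967). An extension of the Robbins--Monro procedure. \emph{Ann. Math. Statist.}, 38:181--190.
\bibitem[Waudby-Smith et~al.(2024)]{waudby2024}
Waudby-Smith, I., Arbour, D., Sinha, R., Kennedy, E.~H., and Ramdas, A. (2024). Time-uniform central limit theory and asymptotic confidence sequences. \emph{Ann. Statist.}, 52:2613--2640.
\bibitem[Xie et~al.(2024)]{xie2024}
Xie, C., Jin, K., Liang, J., and Zhang, Z. (2024). Asymptotic time-uniform inference for parameters in averaged stochastic approximation. arXiv:2410.15057.
\bibitem[Zhang and Xie(2026)]{zhang2026}
Zhang, Y. and Xie, Q. (2026). Gaussian approximation in Wasserstein-$p$: Markovian martingale differences and stochastic approximation. arXiv:2609.09480.
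\end{thebibliography}

\appendix

\section{Proofs Related to Lower Bounds}\label{app:lower}

It suffices to treat $d=1$. For larger $d$, append coordinates with responses $x^{(i)}-\eps^{(i)}$ and independent standard Gaussian noise, which a scalar algorithm can simulate from its seed.

\subsection{Two Anti-Concentration Lemmas}

The first lemma limits the accuracy of an estimate in terms of the information that was actually collected.

\begin{lemma}\label{lem:bayes}
Let $\theta$ be uniform on $[0,1]$ and independent of a random element $U$. Suppose that $x_j$ is a function of $(U,Y_1,\dots,Y_{j-1})$. Suppose also that, given these variables and $\theta$, the response $Y_j$ is Gaussian with mean $f_U(x_j)+\theta\varphi(x_j)$ and variance $\sigma^2(x_j)>0$. Let $\tau\in\N$ be determined by $U$, and put $Q=\sum_{j\le\tau}\varphi^2(x_j)/\sigma^2(x_j)$. Then every function $\widehat\theta$ of $(U,Y_1,\dots,Y_\tau)$ satisfies
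\[
 \PB\big(|\widehat\theta-\theta|\sqrt{1+Q}\le\delta^2\big)\le4\delta,\qquad 0<\delta<1/2 .
\]
\end{lemma}

\begin{proof}
The posterior density is $\pi(w)\propto\exp(Sw-Qw^2/2)$ on $[0,1]$, where $S$ depends on the observations. Put $r_0=\delta/\sqrt{1+Q}$. For $w\in[\delta,1-\delta]$ and $0\le r\le r_0$,
\[
 \pi(w+r)+\pi(w-r)\ge2e^{-Qr^2/2}\pi(w)\ge\pi(w).
\]
Integrating over $r$ gives $\pi(w)\le1/r_0$. Hence the points of $[\delta,1-\delta]$ within $\delta r_0$ of $\widehat\theta$ have posterior mass at most $2\delta$. Finally, $\PB(\theta\notin[\delta,1-\delta])=2\delta$.
\end{proof}

The second says that a path of small variation is far from a random walk at a typical look.

\begin{lemma}\label{lem:track}
Let $a\in(0,1)$ with $a\ge1-\beta$. Let $(W_j)$ and $(u_j)$ be adapted to a filtration, with each $W_j-W_{j-1}$ standard Gaussian and independent of the past. Let $\tau$ be independent of both and uniform on $\gT_\beta\cap[T/2,T]$. For all large $T$ and all $\delta\in(0,1)$,
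\[
 \PB\Big(\sum_{j\le\tau}|u_j|\le\delta T^{1-a/2},\ \
 \Big|W_\tau-\sum_{j\le\tau}u_j\Big|\le\delta T^{a/2}\Big)\le C\sqrt\delta,
\]
where $C$ depends only on $\beta$.
\end{lemma}

\begin{proof}
Put $m=\lceil T^a\rceil$, which is at most $T/2$ for large $T$. There are at least $cT^\beta$ looks in $[T/2,T]$. Since $mT^{\beta-1}\ge1$, each integer lies in $(t-m,t]$ for at most $CmT^{\beta-1}$ of these looks $t$. Let $F_t$ be the event $\sum_{j\le t}|u_j|\le\delta T^{1-a/2}$. Averaging over $\tau$ with the path fixed, we get
\[
 \E\Big[\mathbf 1_{F_\tau}\sum_{\tau-m<j\le\tau}|u_j|\Big]
 \le\frac{Cm}{T}\,\delta T^{1-a/2}\le C'\delta\sqrt m .
\]
By Markov's inequality, the variable in brackets exceeds $\sqrt{\delta m}$ with probability at most $C'\sqrt\delta$. If it does not, the event in the lemma implies $|W_\tau-\sum_{j\le\tau-m}u_j|\le2\sqrt{\delta m}$. Given $\tau$ and the past at time $\tau-m$, this difference is Gaussian with variance $m$. The last event therefore has probability at most $2\sqrt\delta$.
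\end{proof}

\subsection{The Hard Problems}\label{app:hard}

Fix $\rho\in(0,1/2)$ and integers $T_k$ with $T_{k+1}>2T_k$. We draw a problem at random. In all cases $x^*=0$, the $\eps_j$ are standard Gaussian, and $H\in[1,2]$.

\paragraph{Linear case.}
Let $H$ be uniform on $[1,2]$. Let $G(x,\xi_j)=(H+A_j)x-\eps_j$, where the $A_j$ are further independent standard Gaussians. This problem is in $\gP_\infty$, with $V(w)=w^2$.

\paragraph{Nonlinear case.}
Let $s<\infty$ and $h_k=T_k^{-\rho/s}$. We let $T_k$ grow so fast that $h_{k+1}\le\min\{h_k/4,1/T_k\}$ and $\sum_kh_k^{s-1}\le1/6$. Fix a smooth odd function $\chi$ with $0\le\chi'\le1$ that equals $x$ on $[-1/2,1/2]$ and is constant on $[1,\infty)$. Put $\delta_k=h_{k+1}$ if $s\le2$ and $\delta_k=0$ if $s>2$, and define
\[
 \chi_k(x)=h_k\chi(x/h_k),\qquad
 \phi_k=h_k^{s-1}\chi_k,\qquad
 \psi_k=h_k^{s-\nu}\big(|\chi_k|-\delta_k\big)_+^\nu .
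\]
With all $\theta_k,\vartheta_k$ independent and uniform on $[0,1]$, let
\[
 g(x)=x+\sum_k\big\{\theta_k\phi_k(x)+\vartheta_k\psi_k(x)\big\},\qquad
 G(x,\xi_j)=g(x)-\eps_j .
\]
We have $0\le\psi_k\le h_k^s$, $0\le\phi_k'\le h_k^{s-1}$ and $|\psi_k'|\le2h_k^{s-1}$. Thus $2/3\le g'\le3/2$, and Assumptions~\ref{ass:lyap} and~\ref{ass:noise} hold. Also
\[
 H=g'(0)=1+\sum_k\theta_kh_k^{s-1}.
\]

For Assumption~\ref{ass:smooth}, take $p(x)=Hx$ if $s\le2$, and $p(x)=Hx+x^2\sum_k\vartheta_kh_k^{s-2}$ if $s>2$. The indices with $h_k\le2|x|$ contribute $O(|x|^s)$ to $g(x)-p(x)$, by summing geometric series. If $h_k>2|x|$, then $\chi_k(x)=x$, so the index $k$ contributes nothing when $s>2$. When $s\le2$ it contributes at most $|x|^s$, and only if $h_{k+1}<|x|$, which happens for at most one such $k$. Hence the problem is in $\gP_s$.

\subsection{Proof of Theorem \ref{thm:main}(i)}

Let $\tau_k$ be uniform on $\gT_\beta\cap[T_k/2,T_k]$, independently of everything else. We prove that for every deterministic sequence $\epsilon_k\to0$,
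\begin{equation}\label{eq:goal}
 \PB(E_k)\to0,\qquad\text{where } E_k=\{|R_{\tau_k}|\le\epsilon_kT_k^\rho\}.
\end{equation}
By Egorov's theorem, \eqref{eq:goal} implies $\PB(T_k^{-\rho}R_{\tau_k}\to0)=0$. Fubini's theorem then lets us fix the problem and the values $t_k$ of $\tau_k$. Since the $T_k$ may grow arbitrarily fast, this proves the theorem.

We drop the index $k$ from $T,\tau,h$, and all sums run over $j\le\tau$. We write $X\ll b$ if $X\mathbf 1_{E_k}/b\to0$ in probability as $k\to\infty$, and $O_P(1)$ for a tight sequence. Put
\[
 u_j=\chi_k(x_j)\quad(s<\infty),\qquad u_j=\frac{x_j}{1+x_j^2}\quad(s=\infty).
\]

\begin{lemma}\label{lem:budget}
For every $\rho\in(0,1/2)$ and every algorithm,
\begin{equation}\label{eq:budget}
 \sum|u_j|^\nu\ll T^{\rho(2-\nu/s)},\qquad
 \Big|W_\tau-H\sum u_j\Big|\ll T^{\rho(2-1/s)} .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Nonlinear case, first bound.}
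Apply Lemma~\ref{lem:bayes} to $\vartheta_k$, with $U$ consisting of the seed, $\tau$, and all other coefficients. Put $\Psi=\sum\psi_k(x_j)$ and $\Lambda=h^s\Psi=T^{-\rho}\Psi$. The information is $Q=\sum\psi_k^2(x_j)\le\Lambda$. Moreover
\[
 W_\tau=\sum\{g(x_j)-Y_j\}=W^\circ+\vartheta_k\Psi,
\]
where $W^\circ$ and $H$ are functions of $U$ and the responses. When $\Psi>0$, the statistic $(H\tau\widehat x_\tau-W^\circ)/\Psi$ estimates $\vartheta_k$ with error $HR_\tau/\Psi$. The lemma gives
\[
 \frac{\Lambda}{\sqrt{1+\Lambda}}\le T^{-\rho}|R_\tau|\,O_P(1),
\]
which also holds when $\Psi=0$. Hence $\Lambda\ll1$. Since $|u|^\nu\le2(|u|-\delta_k)_+^\nu+2\delta_k^\nu$ and $T\delta_k^\nu\le1$,
\[
 \sum|u_j|^\nu\le2h^{\nu-2s}\Lambda+2\ll h^{\nu-2s}=T^{\rho(2-\nu/s)} .
\]

\emph{Nonlinear case, second bound.}
Now apply Lemma~\ref{lem:bayes} to $\theta_k$, with all other coefficients in $U$. Since $|u_j|\le h$, the information is
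\[
 Q=h^{2s-2}\sum u_j^2\le h^{2s-\nu}\sum|u_j|^\nu\ll1 .
\]
The function $H\chi_k-g$ does not involve $\theta_k$. Therefore
\[
 B:=H\sum u_j-W_\tau=\sum\{H\chi_k(x_j)-g(x_j)+Y_j\}
\]
is a function of $U$ and the responses. We have $R_\tau=\tau\widehat x_\tau-\sum u_j+B/H$. So when $B\ne0$, the statistic $(\sum u_j-\tau\widehat x_\tau)/B$ estimates $1/H$ with error $|R_\tau/B|$. Projecting it onto $[1/2,1]$ and inverting, we estimate $H$ within $4|R_\tau/B|$, and hence $\theta_k$ within $4h^{1-s}|R_\tau/B|$. The lemma gives
\[
 |B|\le h^{1-s}|R_\tau|\sqrt{1+Q}\;O_P(1)\ll T^{\rho(2-1/s)} .
\]

\emph{Linear case.}
Put $\sigma_j^2=1+x_j^2$ and
\[
 \eps_j'=\frac{\eps_j-x_jA_j}{\sigma_j},\qquad
 \eps_j''=\frac{A_j+x_j\eps_j}{\sigma_j}.
\]
This is a predictable rotation of $(\eps_j,A_j)$. Thus all $\eps_j',\eps_j''$ are independent standard Gaussians, independent of $H$, $\tau$ and the seed. Since $Y_j=Hx_j-\sigma_j\eps_j'$, the sequence $(\eps''_j)$ is independent of $H$, $\tau$, the seed and all responses jointly. From $\eps_j=(\eps_j'+x_j\eps_j'')/\sigma_j$ we obtain
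\[
 W_\tau=H\sum u_j-B+N,\qquad
 B:=\sum\frac{Y_j}{\sigma_j^2},\qquad
 N:=\sum\frac{x_j\eps_j''}{\sigma_j}.
\]
Given $H$, $\tau$, the seed and the responses, $N$ is centered Gaussian with variance $Q=\sum x_j^2/\sigma_j^2$, and $R_\tau$ is Gaussian with variance $Q/H^2$. It follows that $\sqrt Q\le|R_\tau|\,O_P(1)$ and $|N|\le\sqrt Q\,O_P(1)$. Hence $Q\ll T^{2\rho}$ and $|N|\ll T^\rho$. Since $\sum u_j^2\le Q$, the first bound follows.

The same $Q$ is the information in Lemma~\ref{lem:bayes} for $\theta=H-1$. Also $R_\tau+N/H=\tau\widehat x_\tau-\sum u_j+B/H$. Estimating $H$ as in the nonlinear case gives
\[
 |B|\le|R_\tau+N/H|\sqrt{1+Q}\;O_P(1)\ll T^{2\rho}.
\]
Together with the bound on $N$, this proves the second bound.
\end{proof}

Now take $\rho=\rho(s,\beta)$ and $a=\max\{a_s,1-\beta\}$. By H\"older's inequality, \eqref{eq:budget} and \eqref{eq:relations},
\[
 \sum|Hu_j|\le2T^{1-1/\nu}\Big(\sum|u_j|^\nu\Big)^{1/\nu}\ll T^{1-a/2},
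 \qquad \Big|W_\tau-\sum Hu_j\Big|\ll T^{a/2}.
\]
Apply Lemma~\ref{lem:track} to $(Hu_j)$, in the filtration generated by the problem, the seed and the samples. It gives $\limsup_k\PB(E_k)\le C\sqrt\delta$ for every $\delta\in(0,1)$. This proves \eqref{eq:goal}. \qed

\subsection{Proof of Theorem \ref{thm:avg}(i)}

For $s\le3/2$ the claim is contained in Theorem~\ref{thm:main}(i). For $3/2<s<2$ it follows from the case $s=2$, because $\gP_2\subset\gP_s$.

Let $s\ge2$, and use the construction above with $\beta=1$ and $\rho=\bar\rho(s)$. Then $\rho\le1/3$ and $\rho(2-2/s)=1-2\rho$. It again suffices to prove \eqref{eq:goal}. The first bound in \eqref{eq:budget} and the Cauchy--Schwarz inequality give $\sum|u_j|\ll T^{1-\rho}$.

Let $M=\sup_j|x_j|$, which is almost surely finite. If $s=\infty$, then $|x_j|\le(1+M^2)|u_j|$. If $s<\infty$, then either $x_j=u_j$ or $|u_j|\ge h/2$. In that case
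\[
 \sum|x_j|\le\sum|u_j|+4Mh^{-2}\sum u_j^2,\qquad
 h^{-2}\sum u_j^2\ll T^{2\rho}\le T^{1-\rho}.
\]
In both cases $\sum|Hx_j|\ll T^{1-\rho}$. For an averaging algorithm we also have $|W_\tau-\sum Hx_j|=H|R_\tau|\ll T^\rho$. Lemma~\ref{lem:track}, applied to $(Hx_j)$ with $a=2\rho$, yields \eqref{eq:goal}. \qed

\section{Proofs Related to Upper Bounds}\label{app:upper}

We use the facts (F1)--(F3) and the two lemmas of Appendix~\ref{app:aux}. Decompose the main responses as
\begin{equation}\label{eq:decomp}
 y_i=g(z_i)+\zeta_i-\widetilde\eps_i,
\end{equation}
where $\widetilde\eps_i$ is the variable $\eps_j$ of the sample used. The $\zeta_i$ are martingale differences with conditional second moments at most $L^2\|\Delta_i\|^2$. The auxiliary times are deterministic, and there are $t-n(t)=O(t^{2\rho})$ of them up to time $t$. So (F1) gives
\begin{equation}\label{eq:omit}
 \sum_{i\le n(t)}\widetilde\eps_i=W_t+\tO(t^\rho).
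\end{equation}

\subsection{Proof of Proposition \ref{prop:correct}}

Let $t\in\gT$, $n=n(t)\sim t$ and $\bar\Delta=\bar z-x^*$. Combining (C1) and (C2) on dyadic blocks gives
\begin{equation}\label{eq:powers}
 \sum_{i\le n}\|\Delta_i\|^l=\tO(n^{\rho(2-l/s)})\qquad\text{for every real } l\in[\nu,2s).
\end{equation}

\paragraph{Accuracy of the probes.}
Let $(\ell_v)_{v\in\gV}$ be the Lagrange basis on $\gV$, and let $Y_{j,v}$ be the probe responses. Then
\[
 (\widehat p_j-p)(x)=\sum_{v\in\gV}\ell_v\Big(\frac{x-z_{n_j}}{h_j}\Big)\big\{Y_{j,v}-p(z_{n_j}+h_jv)\big\}.
\]
By (C2), $z_{n_j}-x^*=\tO(h_j)$. A partial derivative of order $l\le q$ at $x^*$ is therefore a combination of the terms in braces with predictable coefficients of size $\tO(h_j^{-l})$. Each term in braces is a bias plus a martingale difference of conditional variance $\tO(1)$. The bias is $\tO(h_j^s)=\tO(j^{-1/2})$, and it vanishes if $s=\infty$. Summed over $j\le J$, the biases contribute $\tO(J^{1/2+l/(2s)})$, and by (F1) so do the martingale differences. The number of completed blocks is $J\asymp n^{2\rho}$, so
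\begin{equation}\label{eq:probe}
 \partial^\alpha(\widehat p-p)(x^*)=\tO(n^{-\rho(1-|\alpha|/s)}),\qquad|\alpha|\le q .
\end{equation}

\paragraph{Expansion of the average.}
For a polynomial map $f$, put $K(f)=\sum_{i\le n}\{f(z_i)-f(\bar z)\}$. This vanishes on affine maps. By Jensen's inequality, its absolute value on the monomial $(x-x^*)^\alpha$ is at most $2\sum_i\|\Delta_i\|^{|\alpha|}$. Expanding at $x^*$ and using \eqref{eq:powers} and \eqref{eq:probe}, we get
\begin{equation}\label{eq:K}
 K(p)=\tO(n^{\rho(2-2/s)}),\qquad K(\widehat p-p)=\tO(n^\rho).
\end{equation}
By \eqref{eq:powers} with $l=2$ and (F1), $\sum_{i\le n}\zeta_i=\tO(n^\rho)$. The sum $\sum_{i\le n}(g-p)(z_i)$ is zero if $s=\infty$, and otherwise it is $\tO(n^\rho)$ by \eqref{eq:powers} with $l=s$. Summing \eqref{eq:decomp} and using \eqref{eq:omit} now gives
\begin{equation}\label{eq:expand}
 n\,p(\bar z)=W_t+Z_n-K(p)+\tO(n^\rho).
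\end{equation}

If $q=1$, then $p(\bar z)=H\bar\Delta$ and $\widehat H=\nabla\widehat p(x^*)$. If $q\ge2$, then $\bar\Delta\to0$ by (C2), so $p(\bar z)=H\bar\Delta+O(\|\bar\Delta\|^2)$. The right side of \eqref{eq:expand} is $\tO(n^{1/2})$, by (C3) and $\rho(2-1/s)\le1/2$. Hence $\bar\Delta=\tO(n^{-1/2})$, and $\widehat H=\nabla\widehat p(x^*)+\tO(n^{-1/2})$. In both cases,
\begin{equation}\label{eq:H}
 n\,p(\bar z)=nH\bar\Delta+\tO(1),\qquad \widehat H-H=\tO(n^{-\rho(1-1/s)}).
\end{equation}
In particular, $\widehat H$ is eventually invertible.

\paragraph{The correction.}
By definition, $n(\widehat x_t-x^*)=n\bar\Delta-\widehat H^{-1}\{Z_n-K(\widehat p)\}$. Substituting \eqref{eq:expand} and \eqref{eq:H},
\[
 n(\widehat x_t-x^*)-H^{-1}W_t
 =(H^{-1}-\widehat H^{-1})\{Z_n-K(p)\}+\widehat H^{-1}K(\widehat p-p)+\tO(n^\rho).
\]
The first term is $\tO(n^{-\rho(1-1/s)}n^{\rho(2-1/s)})=\tO(n^\rho)$. The second is $\tO(n^\rho)$ by \eqref{eq:K}. Finally, $(t-n)(\widehat x_t-x^*)=\tO(t^{2\rho-1/2})$, and $2\rho-1/2<\rho$. \qed

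\subsection{Proof of Theorem \ref{thm:main}(ii)}

By \eqref{eq:relations},
\begin{equation}\label{eq:chain}
 \rho/s\le\rho\le\rho(2-1/s)\le a/2<1/2 .
\end{equation}
It remains to verify (C1)--(C3).

\paragraph{Frequent looks.}
Here $a=a_s$. Lemma~\ref{lem:sa} gives $\Delta_n=\tO(n^{-a/2})$ and $Z_n=\tO(n^{a/2})$. Then (C1) and (C3) follow from the two equalities in \eqref{eq:relations}, and (C2) follows from \eqref{eq:chain}.

\paragraph{Rare looks.}
Here $a=1-\beta>a_s$. We first note that
\begin{equation}\label{eq:beta}
 \beta/2\le\rho(1-1/s).
\end{equation}
For $s\ge2$ this is an equality. For $s<2$ we have $2\rho(1-1/s)-\beta=(2-s)(1-1/s-\beta)$, which is positive because $\beta<1-a_s=(1-1/s)^2$.

The set $\gK$ contains $1$ and has $O(N^\beta)$ elements up to $N$. Since it contains $\gT_\beta$, we have $\dist(k,\gK)=O(k^a)$. Also $2\rho\le a<1$, and the distance changes by at most one from $k$ to $k+1$. Therefore
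\[
 ck^{-a}\le\gamma_k\le k^{-2\rho},\qquad 1/\gamma_{k+1}-1/\gamma_k\to0 .
\]
For $k\le N$, a nearest point of $\gK$ lies in $[1,2N]$, and $\gamma_k\le\log(N+2)/(1+\dist(k,\gK))$. Summing a harmonic series around each point of $\gK$ gives
\begin{equation}\label{eq:gains}
 \sum_{k\le N}\gamma_k=\tO(N^\beta),\qquad
 \gamma_N+\sum_{k=N}^{2N}\gamma_k^2=\tO(N^{\beta-2\rho}).
\end{equation}

Put $w_k=-\gamma_kZ_{2k-2}$, so that $z_{2k}=c_k+w_k$ in \eqref{eq:feedback}. Then
\[
 w_{k+1}=\frac{\gamma_{k+1}}{\gamma_k}\big\{w_k-\gamma_k(y_{2k-1}+y_{2k})\big\},
 \qquad\frac{\gamma_{k+1}}{\gamma_k}=1+o(\gamma_k).
\]
Given the previous rounds, $y_{2k-1}+y_{2k}$ has mean $g(c_k)+g(c_k+w_k)$. This is within $2Lr_k$ of $g(x^*+w_k)$, where $r_k=\|c_k-x^*\|$. Its conditional variance is at most $C(1+\|w_k\|^2+r_k^2)$. By Lemma~\ref{lem:sa}, $r_k=\tO(k^{-a/2})$ and $\E r_k^2=O(k^{-a})=O(\gamma_k)$. Lemma~\ref{lem:stable} and \eqref{eq:gains} now give
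\[
 \E\|w_k\|^2=O(\gamma_k),\qquad w_k=\tO(k^{\beta/2-\rho}).
\]

Condition (C2) follows from \eqref{eq:beta} and \eqref{eq:chain}. By \eqref{eq:gains} and (F2), $\sum_{i\le n}\|\Delta_i\|^2=\tO(n^{1-a})$. H\"older's inequality and \eqref{eq:relations} then give (C1).

For $k\in\gK$ we have $\E\|Z_{2k-2}\|^2=O(1/\gamma_k)=O(k^{2\rho})$. Single responses have bounded second moments, so
\[
 \E\sum_{k\in\gK,\,k\le N}\big(\|Z_{2k-1}\|^2+\|Z_{2k}\|^2\big)=O(N^{\beta+2\rho}).
\]
By (F2) and the definition of $\gK$, $Z_{n(t)}=\tO(t^{\beta/2+\rho})$ along $\gT$. With \eqref{eq:beta}, this gives (C3). \qed

\subsection{Proof of Theorem \ref{thm:avg}(ii)}

Lemma~\ref{lem:sa} applies in all cases and gives $\Delta_n=\tO(n^{-a/2})$ and $Z_n=\tO(n^{a/2})$. In particular the queries are bounded. Summing \eqref{eq:decomp} and using (F1) with $a\ge1/2$, we get
\begin{equation}\label{eq:plain}
 H\sum_{i\le n}\Delta_i-\sum_{i\le n}\widetilde\eps_i
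 =-\sum_{i\le n}\{g(z_i)-H\Delta_i\}+\tO(n^{a/2}).
\end{equation}
For $s=\infty$ and $a=1/2$ the right side is $\tO(n^{1/4})$, which proves the claim.

Let $s<\infty$ and $\rho=\bar\rho(s)$. The parameters satisfy
\[
 1-a\nu/2\le\rho(2-\nu/s),\qquad \rho\le a/2\le\rho(2-1/s)\le1/2 .
\]
For $s\le2$ this follows from \eqref{eq:relations} with $\beta=1$, since $\rho=\max\{\rho(s,1),1/3\}$ and $a_s\ge3/4$. For $s>2$ it follows from $a=2\rho=s/(2s-1)$. Thus Proposition~\ref{prop:correct} applies with $\gT=\N$, and the internal estimate $\widehat x_t$ has remainder $\tO(t^\rho)$. It remains to show that $e_t=\tO(t^\rho)$.

Define $D_t=e_t+\sum_{i}\clip(e_{i-1})$, where the sum runs over the steering times $i\le t$. By \eqref{eq:steer}, the offsets $h_jv$ cancel after each block. The centers of the $J=O(t^{2\rho})$ blocks contribute $\sum_{j\le J}\tO(n_j^{-a/2})=\tO(J^{1/2})$, because $a/2\ge\rho$. Hence
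\[
 D_t=\sum_{i\le n(t)}\Delta_i-H^{-1}W_t+\tO(t^\rho).
\]
We claim that, uniformly in $0\le u\le t$,
\begin{equation}\label{eq:modulus}
 \|D_t-D_u\|\le\tO(t^\rho)+(t-u)\,o(t^{2\rho-1}).
\end{equation}
We use the inequality $\sum_{k<i\le n}i^{-b}\le(n-k)n^{-b}/(1-b)$, valid for $0\le b<1$.

If $s\le2$, the $\Delta_i$ contribute $(t-u)\tO(t^{-a/2})$, and $a/2\ge3/8>1-2\rho$. The increment of $W$ is handled by (F3), since $1-2\rho\le\rho$ and
\[
 \sqrt{(t-u)\log t}\le(t-u)\,\frac{t^{2\rho-1}}{\log t}+t^{1-2\rho}\log^2t .
\]
If $s>2$, then \eqref{eq:plain} and \eqref{eq:omit} give $HD_t=-\sum_{i\le n(t)}\{g(z_i)-H\Delta_i\}+\tO(t^\rho)$. The summands are $\tO(i^{-2\rho})$, and $2\rho>1-2\rho$. This proves \eqref{eq:modulus}.

Consecutive steering times up to $t$ are $O(t^{1-2\rho})$ apart. So $(u,t]$ contains at least $c(t-u)t^{2\rho-1}-1$ of them, for some $c>0$. Suppose that a coordinate $e_t^{(l)}$ exceeds $1$, and let $u<t$ be the last time at which it was at most $1$. Each steering time in $(u+1,t]$ subtracts $1$ from this coordinate, and one at time $u+1$ adds at most $1$. Therefore
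\[
 e_t^{(l)}\le4+\|D_t-D_u\|-c(t-u)t^{2\rho-1}\le\tO(t^\rho)
\]
by \eqref{eq:modulus}. The same argument bounds $-e_t^{(l)}$. \qed

\section{Auxiliary Lemmas and Proofs}\label{app:aux}

We use three standard facts, in which $b\ge0$.
\begin{enumerate}[label=(F\arabic*)]
\item If the conditional second moments of the increments of a martingale $M_t$ sum to $\tO(t^{2b})$, then $M_t=\tO(t^b)$. To see this, divide the increments by $t^b\log^Ct$ with $C$ large, and apply the martingale convergence theorem \citep[Theorem 2.17]{hall1980} and Kronecker's lemma.
\item If $X_t\ge0$ is nondecreasing and $\E X_t=\tO(t^b)$, then $X_t=\tO(t^b)$. This follows from Markov's inequality and the Borel--Cantelli lemma along $t=2^k$.
\item Partial sums of centered i.i.d.\ vectors with four moments satisfy $\|W_t-W_u\|=O(\sqrt{(t-u)\log t}+t^{1/4})$ almost surely, uniformly in $u\le t$. This follows from the $o(t^{1/4})$ Gaussian coupling of \citet{kmt1976}, applied to each coordinate, and a union bound.
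\end{enumerate}

\begin{lemma}[Stability]\label{lem:stable}
Consider a problem in $\gP_s$. Let $\gamma_n>0$ and $\kappa_n$ be deterministic, with $\gamma_n\to0$, $1/\gamma_{n+1}-1/\gamma_n\to0$ and $\kappa_n=1+o(\gamma_n)$. Let $w_n,b_n,r_n$ be adapted to a filtration $(\gH_n)$, with $w_1$ deterministic and
\[
 w_{n+1}=\kappa_n\big[w_n-\gamma_n\{g(x^*+w_n)+b_n+m_n\}\big].
\]
Suppose that $\|b_n\|\le Cr_n$, $\E r_n^2\le C\gamma_n$, $\E(m_n\mid\gH_n)=0$ and $\E(\|m_n\|^2\mid\gH_n)\le C(1+\|w_n\|^2+r_n^2)$. Then $\E\|w_n\|^2=O(\gamma_n)$. If moreover $\gamma_N+\sum_{n=N}^{2N}\gamma_n^2=\tO(N^{-2b})$, then $w_n=\tO(n^{-b})$.
\end{lemma}

\begin{proof}
All second moments are finite, by induction. We have $V(w)\asymp\|w\|^2$ and $\|\nabla V(w)\|+\|g(x^*+w)\|\le C\|w\|$. Expanding $V$ at $w_n$ and using Young's inequality, for large $n$,
\begin{align*}
 \E\{V(w_{n+1})\mid\gH_n\}
 &\le\{1-\mu\gamma_n+o(\gamma_n)\}V(w_n)+C\gamma_nr_n\|w_n\|+C\gamma_n^2(1+r_n^2)\\
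 &\le(1-\mu\gamma_n/2)V(w_n)+X_n,
\end{align*}
where $X_n=C'(\gamma_n^2+\gamma_nr_n^2)$ has mean $O(\gamma_n^2)$. Since $\gamma_n/\gamma_{n+1}=1+o(\gamma_n)$, the numbers $v_n=\E V(w_n)/\gamma_n$ eventually satisfy $v_{n+1}\le(1-\mu\gamma_n/4)v_n+C\gamma_n$. They are therefore bounded.

For large $N$, the process $V(w_n)+\E(\sum_{i=n}^{2N}X_i\mid\gH_n)$ is a nonnegative supermartingale on $N\le n\le2N$. Its initial mean is $\tO(N^{-2b})$. Ville's inequality and the Borel--Cantelli lemma along $N=2^k$ give the second claim.
\end{proof}

The last-iterate rate below is classical \citep{pelletier1998}. We include a proof under our assumptions.

\begin{lemma}[Ordinary SA]\label{lem:sa}
Consider a problem in $\gP_s$. Let $1/2<a<1$, or let $a=1/2$ and $s=\infty$. Then \eqref{eq:sa} satisfies
\[
 \E\|c_n-x^*\|^2=O(n^{-a}),\qquad c_n-x^*=\tO(n^{-a/2}),\qquad
 \sum_{i\le n}G(c_i,\xi_i')=\tO(n^{a/2}).
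\]
\end{lemma}

\begin{proof}
Put $w_n=c_n-x^*$ and $\eta_n=n^{-a}$. Lemma~\ref{lem:stable} gives the first claim, and also $w_n=\tO(n^{1/2-a})$. So either $w_n\to0$ or $g$ is affine. In both cases we can write $g(c_n)=H_nw_n$ with matrices $H_n\to H$ almost surely. Let $P\succ0$ solve $PH+H^\top P=I$. In the norm induced by $P$, we have $\|I-\eta_nH_n\|\le1-c\eta_n$ for some $c>0$ and all large $n$.

Put $m_i=g(c_i)-G(c_i,\xi_i')$. Fix a large $n$, and set $k=n-\lceil n^a\log^2n\rceil$ and $S_i=\sum_{l=i}^{n-1}\eta_lm_l$. For $k\le i<n$,
\[
 w_{i+1}+S_{i+1}=(I-\eta_iH_i)(w_i+S_i)+\eta_iH_iS_i .
\]
Iterating this identity gives
\[
 \|w_n\|\le Ce^{-c\log^2n}\|w_k\|+C\max_{k\le i<n}\|S_i\|.
\]
As in \eqref{eq:decomp}, $m_i=\widetilde\eps_i-\zeta_i$. The first claim, (F2) and (F1) give $\sum_{i\le n}\zeta_i=\tO(n^{(1-a)/2})$. Together with (F3) and $a\ge1/2$, this shows that the sums of $m_l$ over subintervals of $[k,n]$ are uniformly $\tO(n^{a/2})$. Summation by parts yields $\max_i\|S_i\|=\tO(n^{-a/2})$, which proves the second claim. The third follows from
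\[
 \sum_{i\le n}G(c_i,\xi_i')=\sum_{i\le n}i^a(w_i-w_{i+1})
 =\sum_{i\le n}\{i^a-(i-1)^a\}w_i-n^aw_{n+1}. \qedhere
\]
\end{proof}

\end{document}
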